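# A Nyquist Rate for Random Wavelet Features: Exact Sampling Thresholds and Convergence Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A wavelet basis uses a fixed number of atoms per footprint at every scale. We ask how many atoms per footprint are needed when scales and shifts are drawn at random, as in Random Wavelet Features (RWF). For weights assigned from coarse to fine, we give an exact answer for every integrable admissible wavelet in every dimension. All square-integrable signals can be recovered if and only if the sampling intensity is at least an explicit logarithmic integral of the wavelet's Calderón function. A weighted version of this integral is the exact intensity needed for each convergence rate. When all weights are fitted jointly, we prove that every compactly supported wavelet on the line has a completeness transition at a positive, finite intensity. In contrast, random tensor-product Haar wavelets in two or more dimensions are incomplete at every intensity.

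## 1 Introduction

Signals with structure at many scales are naturally described by wavelets, and random features make kernel models cheap to fit. Kumar and Chakraborty [1] combine the two ideas by sampling the scales and shifts of a mother wavelet independently. They study how well these features approximate a kernel when the finest scale is fixed and the number of features grows.

A multi-resolution model is usually refined in another way, by adding finer scales. A wavelet basis does this with a constant number of atoms per footprint. With random atoms at such a budget, the Monte Carlo error at each scale never becomes small. Each scale must repair the errors left by coarser ones, and it creates new errors in doing so. Does some finite budget suffice, and what is the smallest one?

We answer this question with an explicit function $\Lambda(\alpha)$ of the mother wavelet. There are three main results.

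First, coarse-to-fine fitting recovers every signal exactly when the intensity $\lambda$ is at least $\Lambda(0)$. Below this value we compute the limiting error.

Second, with finest scale $\epsilon$, the mean squared error can be made $O(\epsilon^{2\alpha})$ exactly when $\lambda\ge\Lambda(\alpha)$. The oversampling constant therefore determines the exponent of convergence, even for very smooth targets.

Third, for unrestricted least squares, $\Lambda(0)$ bounds the completeness threshold from above, and no smaller universal multiple of it does. That threshold is positive for compactly supported wavelets and infinite for the tensor-product Haar wavelet.

### 1.1 Related Work

**Random features and random frames.** Random features originate with Rahimi and Recht [2]. The bounds of Bach [3] and Rudi and Rosasco [4] use a logarithmic factor more features than degrees of freedom. Kereta et al. [5] and Levie and Avron [6] discretize continuous frames by Monte Carlo sampling, the latter with error $O(\sqrt{M/K})$ for $K$ samples at resolution $M$. These are sufficient conditions in which the oversampling ratio grows. Poisson wavelet dictionaries appear in [7], which studies the regularity of series with independent weights.

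**Critical densities for wavelets.** Wavelet frames have no universal Nyquist density [8]. Sharp densities are known for Cauchy wavelets through Bergman spaces [9], and for special wavelets sampled on Fuchsian groups [10]. Random Bergman zero sets are studied in [11]. These results use complex analysis or Möbius symmetry. We know of no earlier threshold for randomly sampled Haar, Daubechies, Mexican hat or Morlet wavelets.

**Stochastic control and random coverings.** Appendix A.2 uses the classical completion of squares for stochastic Riccati equations [12]. Thresholds caused by multiplicative noise are known in control theory [13]. Two of our lower bounds rest on known results about random cutouts [14, 15] and multiscale percolation [16].

## 2 Preliminaries and Background

### 2.1 Random Wavelet Features at Fixed Intensity

We work in real $L^2(\mathbb R^d)$, with $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. A *wavelet* is a function $\psi\in L^1\cap L^2$ with $\|\psi\|=1$ and
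$$0<\int_0^\infty|\hat\psi(u\xi)|^2\,\frac{du}{u}<\infty\quad\text{for almost every }\xi .$$
This forces $\int\psi=0$. Put $b=\|\hat\psi\|_\infty^2$. For $g=(s,t)$, put $\psi_g(x)=s^{-d/2}\psi((x-t)/s)$.

Let $\Pi$ be the Poisson process on $(0,1]\times\mathbb R^d$ with intensity
$$m(dg)=\lambda\,s^{-d-1}\,ds\,dt,\qquad 0<\lambda<\infty .$$
Thus $\lambda$ is the mean number of atoms per volume $s^d$ and per unit of $\log s$.

For a bounded box $B$, let $\Pi_{\epsilon,B}$ be the part of $\Pi$ in $[\epsilon,1]\times B$. It is an i.i.d. sample as in [1], with uniform shifts and scale density proportional to $s^{-d-1}$. Its size is Poisson with mean $D=\lambda|B|(\epsilon^{-d}-1)/d$.

### 2.2 The Critical Intensity

For $\alpha\ge0$, and with $0/0=0$, define
$$c_\alpha(\xi)=\int_0^1u^{2\alpha}|\hat\psi(u\xi)|^2\frac{du}{u},\qquad \|f\|_\alpha^2=\int\frac{|\hat f|^2}{c_\alpha}\,d\xi,\qquad \Lambda(\alpha)=\|\psi\|_\alpha^2 .$$
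The function $c_\alpha$ is the spectral density of the wavelet kernel of [1] with weight $s^{2\alpha-d-1}$ on scales $s\le1$. So $\Lambda(\alpha)$ is the squared reproducing-kernel norm of the mother wavelet, computed in the kernel built from its own finer copies.

**Lemma 2.1 (Logarithmic integral).** *Let $\bar c_\alpha$ be defined like $c_\alpha$, with $u$ ranging over $(0,\infty)$. Then*
$$\Lambda(\alpha)=d\int_{\mathbb R^d}\log\frac{\bar c_\alpha(\xi)}{c_\alpha(\xi)}\,d\xi .$$
*The function $\Lambda$ is nondecreasing and left-continuous. If $\Lambda(\alpha)<\infty$, then $c_\alpha>0$ almost everywhere.*

(Proof in Appendix A.1.)

## 3 Proposed Methodology

### 3.1 Progressive Fitting

In an ordinary wavelet expansion, adding finer atoms leaves the earlier coefficients unchanged. We ask the same of a random expansion.

**Definition 3.1 (Progressive fit).** Weights $(a_g)_{g\in\Pi_{\epsilon,B}}$ are *progressive* if each $a_g$ is a measurable function of $g$ and the points of $\Pi_{\epsilon,B}$ with larger scale. The rule may be nonlinear and may depend on $f$, $\epsilon$ and $B$. For $\sigma\ge0$, set
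$$\mathcal E^\sigma_\epsilon(f)=\inf_{B}\ \inf_{a\text{ progressive}}\ \mathbb E\Big[\big\|f-\textstyle\sum_g a_g\psi_g\big\|^2+\sigma^2\sum_g a_g^2\Big],\qquad \mathcal E_\epsilon=\mathcal E_\epsilon^0 .$$

### 3.2 The Optimal Rule

The best rule weights each part of the residual by how hard it will be for finer atoms to remove.

**Algorithm 1 (Progressive RWF).**

1. For $s\in[\epsilon,1]$, solve the deterministic equation
$$G_s=I+\int_{[\epsilon,s]\times B}\frac{\psi_g\otimes\psi_g}{N_g}\,m(dg),\qquad N_{(u,t)}=\sigma^2+\langle G_u^{-1}\psi_{u,t},\psi_{u,t}\rangle. \tag{3.1}$$
2. Sample $\Pi_{\epsilon,B}$ and set $r=f$.
3. Visit the points $g=(s,t)$ in order of decreasing scale. Set $a_g=\langle G_s^{-1}r,\psi_g\rangle/N_g$ and replace $r$ by $r-a_g\psi_g$.

As $B$ grows, $G_s^{-1}$ converges to a Fourier multiplier, and (3.1) reduces to one scalar equation.

## 4 Theoretical Analysis

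### 4.1 Exact Error

**Proposition 4.1 (Error formula).** *Algorithm 1 is optimal among progressive fits in each box. There is a continuous nondecreasing function $\kappa:[0,\infty)\to(0,\infty)$ satisfying*
$$A_\tau(\xi)=1+\int_0^\tau\kappa(\tau-v)\,|\hat\psi(e^{-v}\xi)|^2dv,\qquad \kappa(\tau)\Big(\sigma^2+\int\frac{|\hat\psi|^2}{A_\tau}\,d\xi\Big)=\lambda, \tag{4.1}$$
*such that, for every $f\in L^2$ and $\epsilon=e^{-\tau}$,*
$$\mathcal E^\sigma_\epsilon(f)=\int\frac{|\hat f|^2}{A_\tau}\,d\xi .$$

(Proof in Appendix A.2.)

### 4.2 Threshold and Convergence Exponents

**Theorem 4.2 (Nyquist rate).**

*(a) If $\lambda\ge\Lambda(0)$, then $\mathcal E_\epsilon(f)\to0$ as $\epsilon\to0$, for every $f\in L^2$.*

*(b) If $\lambda<\Lambda(0)$, then for every $f\neq0$,*
$$\lim_{\epsilon\to0}\mathcal E_\epsilon(f)=\int\frac{|\hat f|^2}{1+Kc_0}\,d\xi>0,$$
*where $K\in(0,\infty)$ is the unique solution of*
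$$\Phi(K):=\int\frac{|\hat\psi|^2}{K^{-1}+c_0}\,d\xi=\lambda .$$

(Proof in Appendix A.3.)

**Theorem 4.3 (Intensity needed for each rate).** *Let $\alpha>0$.*

*(a) If $\lambda\ge\Lambda(\alpha)$, then for all $f$ and all $\epsilon\le1$,*
$$\mathcal E_\epsilon(f)\le\frac{b}{2\alpha}\,\epsilon^{2\alpha}\,\|f\|_\alpha^2 .$$

*(b) If $\lambda<\Lambda(\alpha)$, there are $\beta<\alpha$ and $c>0$ such that, for all $f$ and all $\epsilon\le1$,*
$$\mathcal E_\epsilon(f)\ge c\,\epsilon^{2\beta}\,\|f\|^2 .$$

(Proof in Appendix A.4.)

### 4.3 Joint Fitting and Completeness

The Gaussian process model of [1] fits all weights together. The corresponding ridge objective is
$$J_\sigma(f)=\inf_a\Big\{\big\|f-\textstyle\sum_{g\in\Pi}a_g\psi_g\big\|^2+\sigma^2\sum_g a_g^2\Big\},$$
where $a$ ranges over all finitely supported weights. Compared with the exact kernel, random sampling costs at most $\Lambda(0)$ units of intensity, for every ridge parameter.

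**Corollary 4.4 (Ridge objective).** *For $\sigma>0$ and $\lambda\ge\Lambda(0)$,*
$$\int\frac{\sigma^2|\hat f|^2}{\sigma^2+\lambda c_0}\,d\xi\ \le\ \mathbb E J_\sigma(f)\ \le\ \int\frac{\sigma^2|\hat f|^2}{\sigma^2+(\lambda-\Lambda(0))\,c_0}\,d\xi .$$

(Proof in Appendix A.5.)

Call $\Pi$ *complete* if the functions $\psi_g$, $g\in\Pi$, span a dense subspace of $L^2$. This event is increasing and translation invariant, and $\Pi$ is ergodic under translations. Hence there is $\lambda_c\in[0,\infty]$ such that $\Pi$ is almost surely complete for $\lambda>\lambda_c$ and almost surely incomplete for $\lambda<\lambda_c$.

**Theorem 4.5 (Completeness transition).**

*(a) If $\lambda\ge\Lambda(0)$, then $\Pi$ is almost surely complete. In particular, $\lambda_c\le\Lambda(0)$.*

*(b) If $\psi$ has compact support, then $\lambda_c>0$. If $d=1$ and $\psi$ is supported in an interval of length $L$, then $1/L\le\lambda_c<\infty$.*

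*(c) There are wavelets on $\mathbb R$ for which $\lambda_c/\Lambda(0)$ is arbitrarily close to $1$.*

(Proof in Appendix A.6.)

Admissibility and compact support do not make $\lambda_c$ finite in higher dimensions.

**Theorem 4.6 (Tensor-product Haar wavelets never span).** *Let $d\ge2$ and $\psi(x)=h(x_1)\cdots h(x_d)$, where $h=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. Then $\Pi$ is almost surely incomplete for every $\lambda$.*

(Proof in Appendix A.7.)

### 4.4 Sample Complexity Analysis

Suppose $\Lambda(\alpha)<\infty$ and take $\lambda=\Lambda(\alpha)$. By Theorem 4.3(a), we get $\mathcal E_\epsilon(f)\le\delta$ using on average at most
$$\frac{\Lambda(\alpha)}{d}\Big(\frac{b\,\|f\|_\alpha^2}{2\alpha\,\delta}\Big)^{d/(2\alpha)}$$
features per unit volume. There is no logarithmic factor. By part (b), any smaller intensity gives progressive fitting a strictly worse power of $\delta$, for every nonzero target.

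## 5 Examples

**Proposition 5.1 (Standard wavelets).**

*(a) Suppose $\hat\psi$ is real-analytic, and either $d=1$ or $\psi$ is radial. Then $\Lambda(\alpha)<\infty$ if and only if $\psi$ lies in the Sobolev space $H^\alpha$. In that case $\|f\|_\alpha$ is equivalent to the $H^\alpha$ norm for $\hat f$ supported in $\{|\xi|\ge1\}$.*

*(b) For the Morlet wavelet of [1], $\Lambda(\alpha)<\infty$ for all $\alpha$ and $d$.*

*(c) For $\psi\propto\partial_1e^{-|x|^2/2}$, we have $\Lambda(0)=d\,(4\pi)^{-d/2}\,\zeta(1+d/2)$.*

(Proof in Appendix A.8.)

Part (a) covers the Haar and Daubechies wavelets on the line, and the Mexican hat $\Delta e^{-|x|^2/2}$ in every dimension. On the line, numerical quadrature gives $\Lambda(0)\approx1.7$ for the Mexican hat and $\Lambda(0)\approx3.6$ for Haar. These two values are only illustrations and are not used in any proof.

## 6 Conclusion

Random wavelet expansions built from coarse to fine have an exact Nyquist rate $\Lambda(0)$, and inverting $\Lambda$ gives their convergence exponent. The same constant guarantees completeness and bounds the loss in ridge regression. The tensor-product Haar wavelet shows that a finite rate need not exist.

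Our results concern $L^2$ approximation under the scale-invariant sampling law. For joint fitting we bound $\lambda_c$ but do not determine it in general. For the Mexican hat and Morlet wavelets we prove $\lambda_c<\infty$ and leave open whether $\lambda_c>0$.

## Appendix A. Proofs

We use the Mecke formula [17]: for measurable $Z\ge0$,
$$\mathbb E\sum_{g\in\Pi}Z(g,\Pi\setminus\{g\})=\int\mathbb E\,Z(g,\Pi)\,m(dg).$$
We also use the Plancherel identity
$$\int_{\mathbb R^d}\langle f,\psi_{s,t}\rangle^2dt=s^d\int|\hat\psi(s\xi)|^2|\hat f(\xi)|^2d\xi. \tag{A.1}$$

### A.1 Proof of Lemma 2.1

For a unit vector $\omega$, put $H(r)=\int_0^ru^{2\alpha-1}|\hat\psi(u\omega)|^2du$. For almost every $\omega$, $H(r)$ is finite and $H(\infty)>0$. We have
$$c_\alpha(r\omega)=r^{-2\alpha}H(r),\qquad \frac{|\hat\psi(r\omega)|^2}{c_\alpha(r\omega)}=\frac{rH'(r)}{H(r)}. \tag{A.2}$$
Writing $r^d=d\int_0^rx^{d-1}dx$ and applying Tonelli's theorem gives
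$$\int_0^\infty r^d\,\frac{H'(r)}{H(r)}\,dr=d\int_0^\infty x^{d-1}\log\frac{H(\infty)}{H(x)}\,dx .$$
Integrating over $\omega$ proves the formula, which implies the last assertion. Finally, $c_\beta\downarrow c_\alpha$ as $\beta\uparrow\alpha$. This gives monotonicity and, by monotone convergence, left-continuity. ∎

### A.2 Proof of Proposition 4.1

**Outline.** (i) Solve (3.1); (ii) complete the square; (iii) let the box grow.

**(i) Existence.** Equation (3.1) is an ordinary differential equation in the Banach space of bounded self-adjoint operators. Its right side is continuous in $s$ and locally Lipschitz on the positive invertible operators. A solution is increasing, so $G_s\ge I$. Since $N_{(u,t)}\ge1/\|G_u\|$, identity (A.1) gives
$$\|G_s\|\le1+\lambda b\int_\epsilon^s\|G_u\|\,\frac{du}{u}.$$
By Gronwall's inequality,
$$I\le G_s\le(s/\epsilon)^{\lambda b}I. \tag{A.3}$$
The solution therefore exists on $[\epsilon,1]$, with bounds independent of $B$.

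**(ii) Optimality.** Put $W_s=G_s^{-1}$ and fix a progressive rule. Write $s_g$ for the scale of $g$, and define
$$r_s=f-\sum_{s_g>s}a_g\psi_g,\qquad Y_s=\langle W_sr_s,r_s\rangle+\sigma^2\sum_{s_g>s}a_g^2,\qquad a^*_{(s,t)}=\frac{\langle W_sr_s,\psi_{s,t}\rangle}{N_{(s,t)}} .$$
Then $Y_\epsilon$ is almost surely the cost of the rule. By Cauchy–Schwarz, for $g=(s,t)$,
$$N_g(a_g^*)^2\le\langle W_sr_s,r_s\rangle\le\|r_s\|^2. \tag{A.4}$$

Let $s$ decrease from $1$ to $\epsilon$. Between sample points, $W_s'=-W_sG_s'W_s$ gives
$$-Y_s'=\lambda s^{-d-1}\int_BN_{(s,t)}\,(a^*_{(s,t)})^2\,dt .$$
At a sample point, $Y$ jumps by $N_g(a_g-a_g^*)^2-N_g(a_g^*)^2$. Hence
$$Y_\epsilon=\langle W_1f,f\rangle+\sum_gN_g(a_g-a_g^*)^2+\int_{[\epsilon,1]\times B}N_g(a_g^*)^2\,m(dg)-\sum_gN_g(a_g^*)^2 .$$

Suppose $\mathbb EY_\epsilon<\infty$. The event that $\Pi_{\epsilon,B}$ has no point of scale at most $s$ is independent of $r_s$ and has probability at least $e^{-D}$. On it, $Y_\epsilon\ge\|r_s\|^2$. So $\mathbb E\|r_s\|^2\le e^D\,\mathbb EY_\epsilon$. By (A.4) and the Mecke formula, the last two terms above have the same finite mean. Thus
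$$\mathbb EY_\epsilon=\langle W_1f,f\rangle+\mathbb E\sum_gN_g(a_g-a_g^*)^2 .$$

For Algorithm 1 we have $a=a^*$. All jumps are then nonpositive, and (A.4) with Gronwall's inequality gives $Y_\epsilon\le e^D\|f\|^2$. So the algorithm is optimal, with expected cost $\langle W_1f,f\rangle$. The same argument shows that $\langle W_sf,f\rangle$ is the optimal cost for scales in $[\epsilon,s]$.

**(iii) Large boxes.** Enlarging $B$ cannot raise the optimal cost, since new atoms may be given weight zero. So $W_s$ decreases and $G_s$ increases as $B\uparrow\mathbb R^d$. By (A.3), they converge strongly to mutually inverse operators $W_s^\infty$ and $G_s^\infty$. The quadratic form of $W_s^\infty$ is the infimum of the costs over all boxes.

The measure $s^{-d-1}ds\,dt$ is invariant under translations and dilations. Therefore
$$\langle W_u^\infty\psi_{u,t},\psi_{u,t}\rangle=\mathcal E^\sigma_{\epsilon/u}(\psi).$$
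Define $\kappa(\tau)=\lambda/\big(\sigma^2+\mathcal E^\sigma_{e^{-\tau}}(\psi)\big)$. It is finite by (A.3). It is nondecreasing because additional scales may be given weight zero.

Apply monotone convergence to the quadratic form of (3.1), and then use (A.1). This shows that $G_1^\infty$ is the Fourier multiplier
$$1+\int_\epsilon^1\kappa\big(\log(u/\epsilon)\big)\,|\hat\psi(u\xi)|^2\frac{du}{u}=A_\tau(\xi).$$
The error formula follows, and the case $f=\psi$ gives (4.1).

Finally, $A_\tau(\xi)=1+\int_0^\tau\kappa(v)|\hat\psi(e^{v-\tau}\xi)|^2dv$ is continuous in $\tau$. By (4.1) and dominated convergence, so is $\kappa$. ∎

### A.3 Proof of Theorem 4.2

The function $\Phi$ is continuous and strictly increasing, and it maps $(0,\infty)$ onto $(0,\Lambda(0))$.

Allow any $\sigma\ge0$ for the moment, and let $K=\lim_{\tau\to\infty}\kappa(\tau)\in(0,\infty]$. Since $\kappa$ is nondecreasing, we have $A_\tau\le1+\kappa(\tau)c_0$ and $A_\tau\uparrow1+Kc_0$, with $\infty\cdot0=0$. Equation (4.1) therefore gives
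$$\sigma^2\kappa(\tau)+\Phi(\kappa(\tau))\le\lambda\ \text{ for all }\tau,\qquad \sigma^2K+\Phi(K)=\lambda\ \text{ if }K<\infty. \tag{A.5}$$

Now set $\sigma=0$. If $\lambda<\Lambda(0)$, the inequality shows that $K<\infty$, and the equality identifies $K$. If $\lambda\ge\Lambda(0)$, the equality is impossible, so $K=\infty$. In that case $c_0>0$ almost everywhere by Lemma 2.1, so $A_\tau\to\infty$ almost everywhere. Dominated convergence in Proposition 4.1 proves both parts. ∎

### A.4 Proof of Theorem 4.3

**(a)** We claim that $\kappa(\tau)\ge(2\alpha/b)\,e^{2\alpha\tau}$ for all $\tau$. Suppose this fails at some $T$, and let $\tau$ minimize $\kappa(\tau)e^{-2\alpha\tau}$ on $[0,T]$. Then $\kappa(\tau-v)\ge\kappa(\tau)e^{-2\alpha v}$ for $0\le v\le\tau$, and
$$\frac1{\kappa(\tau)}>\frac{b\,e^{-2\alpha\tau}}{2\alpha}\ge\int_\tau^\infty e^{-2\alpha v}|\hat\psi(e^{-v}\xi)|^2dv. \tag{A.6}$$
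Together these give $A_\tau/\kappa(\tau)>c_\alpha$ everywhere. Then (4.1) gives $\lambda<\Lambda(\alpha)$, a contradiction.

The claim and the second inequality in (A.6), which holds for all $\tau$, give $A_\tau\ge(2\alpha/b)\,e^{2\alpha\tau}c_\alpha$. Apply Proposition 4.1.

**(b)** By left-continuity, choose $\beta\in(0,\alpha)$ with $\Lambda(\beta)>\lambda$. By monotone convergence, choose $K_0<\infty$ with
$$\int\frac{|\hat\psi|^2}{K_0^{-1}+c_\beta}\,d\xi>\lambda .$$
Given $T$, let $\tau$ maximize $\kappa(\tau)e^{-2\beta\tau}$ on $[0,T]$. Then $A_\tau\le1+\kappa(\tau)c_\beta$, so (4.1) forces $\kappa(\tau)<K_0$. Hence $\kappa(T)\le K_0e^{2\beta T}$ for every $T$. It follows that
$$A_T\le\Big(1+\frac{K_0b}{2\beta}\Big)e^{2\beta T}.$$
Apply Proposition 4.1. ∎

### A.5 Proof of Corollary 4.4

For $\sigma>0$, (A.5) gives $K<\infty$ and $\sigma^2K\ge\lambda-\Lambda(0)$. The upper bound follows from
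$$\mathbb EJ_\sigma(f)\le\lim_{\epsilon\to0}\mathcal E_\epsilon^\sigma(f)=\int\frac{|\hat f|^2}{1+Kc_0}\,d\xi .$$

For any deterministic $y\in L^2$, completing squares gives
$$J_\sigma(f)\ge2\langle f,y\rangle-\|y\|^2-\sigma^{-2}\sum_{g\in\Pi}\langle y,\psi_g\rangle^2 .$$
By (A.1), the sum has mean $\lambda\int c_0|\hat y|^2$. Choosing $\hat y=\hat f/(1+\lambda c_0/\sigma^2)$ proves the lower bound. ∎

### A.6 Proof of Theorem 4.5

We use two published facts.

- **Cutouts** [14, 15]. Remove from $\mathbb R$ a Poisson family of intervals $(t,t+y)$ with intensity $\theta y^{-2}dy\,dt$, $0<y\le L$. If $\theta<1$, then with positive probability the remaining closed set has Hausdorff dimension $1-\theta$.
- **Percolation** [16, Theorem 1.1]. Take Poisson open balls in $\mathbb R^d$ with intensity $\theta\,dt\,\nu(dr)$. Suppose that $\sup_{r>0} r^d\nu([r,\infty))<\infty$ and $\int_{[1,\infty)}r^d\nu(dr)<\infty$. Then for small $\theta$, the component of their union containing the origin is almost surely bounded.

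**(a)** Let $V$ be the closed span of the sampled atoms. Then $\mathbb E\operatorname{dist}(f,V)^2\le\mathcal E_\epsilon(f)\to0$ by Theorem 4.2. Apply this to a countable dense set of functions $f$.

**(b)** Suppose $\psi$ is supported in $\{|x|<R\}$. The balls with centre $t$ and radius $Rs$ satisfy the percolation hypotheses, with $\nu(dr)=r^{-d-1}dr$ on $(0,R]$ and $\theta=\lambda R^d$. They cover the origin almost surely, because $\int_0^1ds/s=\infty$.

For small $\lambda$, the component $U$ of the origin is thus nonempty, open and bounded. Each ball lies inside $U$ or is disjoint from it. Since $\int\psi=0$, the function $\mathbf 1_U$ is orthogonal to every atom.

For $d=1$, the intervals carrying the atoms form a cutout with $\theta=\lambda L$. If $\lambda L<1$, then with positive probability two points $x<x'$ remain, and $\mathbf 1_{(x,x')}$ is orthogonal to every atom. So $\lambda_c\ge1/L$. Finiteness follows from (a) and Proposition 5.1(a).

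**(c)** Let $\phi=\mathbf 1_{(0,1)}$ and $0<\gamma<1/4$. Take $\hat\psi\propto|\xi|^\gamma\hat\phi$. Then
$$\psi(x)\propto\operatorname{sgn}(x)|x|^{-\gamma}-\operatorname{sgn}(x-1)|x-1|^{-\gamma},$$
which is a wavelet in our sense.

Suppose $\lambda<2\gamma$. With positive probability, the set missed by all intervals $(t,t+s)$ has dimension greater than $1-2\gamma$. By Frostman's lemma it carries a probability measure $\mu$ of finite $(1-2\gamma)$-energy. Equivalently, $\hat f=|\xi|^{-\gamma}\hat\mu$ defines a nonzero $f\in L^2$. For $(s,t)\in\Pi$,
$$\langle f,\psi_{s,t}\rangle\ \propto\ \int\hat\mu\,\overline{\hat{\mathbf 1}_{(t,t+s)}}\,d\xi=\mu\big((t,t+s)\big)=0 .$$
The middle equality follows by mollification, since the integral converges absolutely and $\mu$ has no atoms. Hence $\lambda_c\ge2\gamma$.

On the other hand,
$$\frac{\Lambda(0)}{2\gamma}=\int\frac{|\hat\phi(\xi)|^2}{2\gamma\int_0^1u^{2\gamma-1}|\hat\phi(u\xi)|^2du}\,d\xi .$$
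As $\gamma\to0$, the denominator tends to $1$. Restricting to $u\le(1+2|\xi|)^{-1}$ bounds it below by $4\pi^{-2}(1+2|\xi|)^{-1/2}$. Dominated convergence gives $\Lambda(0)/(2\gamma)\to\|\phi\|^2=1$. ∎

### A.7 Proof of Theorem 4.6

**Outline.** (i) Write orthogonality as a condition on point values; (ii) correct a thin bump recursively by smaller thin bumps; (iii) count the corrections; (iv) show that their sum is small.

Constants $C$ depend only on $d$ and on a fixed $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$.

**(i) Nodes and bumps.** The *nodes* of $g=(s,t)$ are the $3^d$ points of $t+\frac s2\{0,1,2\}^d$. Write $\partial=\partial_1\cdots\partial_d$. For $F\in C_c^\infty$,
$$\langle\partial F,\psi_g\rangle=(-1)^ds^{-d/2}\,T_gF,\qquad T_gF=\sum_{v\text{ node of }g}w_vF(v).$$
Here $T_g$ is the product of the second differences of step $s/2$ in the $d$ coordinates. In particular, $|w_v|\ge1$.

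Fix $\rho\in(0,1)$ with $\lambda\rho\le1$. Let $Q(v,\ell)$ be the open ball of radius $\ell$ about $v$ in the norm $\max(|x_1|,\dots,|x_{d-1}|,|x_d|/\rho)$. Its volume is $\rho(2\ell)^d$. It contains the support of
$$F_{v,\ell}(x)=\chi\Big(\frac{x_d-v_d}{\rho\ell}\Big)\prod_{i<d}\chi\Big(\frac{x_i-v_i}{\ell}\Big).$$
By scaling, $\|\partial F_{v,\ell}\|=\ell^{-d/2}\|\partial F_{0,1}\|$. Put $r=s/\ell$ and $\bar r=\min(1,r)$. Bounding each second difference separately gives
$$|T_gF_{v,\ell}|\le C\,\bar r^{\,2d-2}\min(1,r/\rho)^2\le C\rho^{-1/2}\,\bar r^{\,2d-3/2}. \tag{A.7}$$

**(ii) Recursive correction.** Fix $\epsilon>0$. For a triple $(v,\ell,s_0)$, we construct a function $\Gamma=\Gamma(v,\ell,s_0)\in C_c^\infty(Q(v,2\ell))$. It depends only on the points $g\in\Pi$ with $\epsilon\le s_g<s_0$. It equals $1$ at $v$, and $T_g\Gamma=0$ for all those points. Almost surely their scales are distinct, and their nodes are distinct from each other and from $v$.

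Call such a point $g$ a *child* if it has a node in $Q(v,\ell)$, and let $v_g$ be the lexicographically first such node. Let $\ell_g$ be the largest number of the form $2^{-j}\ell$ such that

- $\ell_g\le\min(s_g,\ell)/8$, and
- $Q(v_g,4\ell_g)$ contains neither $v$ nor any node of a point of $\Pi$ with scale in $(s_g,s_0)$.

By the first condition, this box contains no other node of $g$. Define
$$\Gamma(v,\ell,s_0)=F_{v,\ell}-\sum_{g\text{ child}}\frac{T_gF_{v,\ell}}{w_{v_g}}\,\Gamma_g,\qquad \Gamma_g=\Gamma(v_g,\ell_g,s_g). \tag{A.8}$$
We have $Q(v_g,2\ell_g)\subset Q(v,2\ell)$, and only finitely many points of scale at least $\epsilon$ have a node there. Scales strictly decrease along the recursion, so it terminates.

We check the stated properties by induction. By its support, $\Gamma_g$ vanishes at $v$ and satisfies $T_g\Gamma_g=w_{v_g}$. For the same reason, $T_{g'}\Gamma_g=0$ when $s_g<s_{g'}<s_0$. By the induction hypothesis, $T_{g'}\Gamma_g=0$ when $\epsilon\le s_{g'}<s_g$. Finally, $T_gF_{v,\ell}=0$ if $g$ is not a child. The properties of $\Gamma$ now follow from (A.8).

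If two children have $\ell_g=\ell_{g'}$, their centres are at distance at least $4\ell_g$. So $\Gamma_g$ and $\Gamma_{g'}$ have disjoint supports.

**(iii) Counting corrections.** Fix $s\in[\epsilon,s_0)$ and $\eta=2^{-j}$. For a deterministic $g=(s,t)$, define $v_g$ and $\ell_g$ as above. We claim that
$$\int\mathbb P\big(g\text{ has a node in }Q(v,\ell),\ \ell_g=\eta\ell\big)\,dt\le C\rho\,\ell^d\,(\eta/\bar r)^d. \tag{A.9}$$
The shifts $t$ that give a node in $Q(v,\ell)$ have volume at most $C\rho\ell^d$. This proves the claim when $\eta>\bar r/16$.

Otherwise, maximality of $\ell_g$ means that $Q(v_g,8\eta\ell)$ contains $v$ or a node of a coarser point. The first case confines $t$ to a set of volume at most $C\rho(\eta\ell)^d$. The second has probability at most $C\lambda\rho(\eta\ell)^ds^{-d}\le C(\eta/\bar r)^d$. This proves (A.9).

**(iv) Summation.** Let $q=7/4$. Let $\Gamma^{(n)}$ be the recursion (A.8) stopped at depth $n$, with $\Gamma^{(0)}=F_{v,\ell}$. It has the same support and dependence properties as $\Gamma$. Put
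$$M_n=\sup_{v,\ell,s_0}\frac{\big(\mathbb E\|\partial\Gamma^{(n)}(v,\ell,s_0)\|^q\big)^{1/q}}{\|\partial F_{v,\ell}\|},\qquad\text{so that } M_0=1 .$$

In the sum defining $\Gamma^{(n+1)}$, let $S_\eta$ collect the children with $\ell_g=\eta\ell$. Their supports are disjoint and $q\le2$, so
$$\|\partial S_\eta\|^q\le\sum_{\ell_g=\eta\ell}|T_gF_{v,\ell}|^q\,\|\partial\Gamma_g^{(n)}\|^q .$$
The size $\ell_g$ depends only on $g$ and on coarser points. Given $g$ and $\ell_g$, the function $\Gamma_g^{(n)}$ depends only on finer points, which are independent of the coarser ones. The Mecke formula, (A.7) and (A.9) therefore give
$$\frac{\mathbb E\|\partial S_\eta\|^q}{\|\partial F_{v,\ell}\|^q}\le C\,M_n^q\,\lambda\,\rho^{1-q/2}\,\eta^{d-qd/2}\int_0^\infty\bar r^{\,q(2d-3/2)-d}\,r^{-d-1}dr .$$
The integral converges because $q(2d-3/2)>2d$ for $d\ge2$. So the right side is at most $CM_n^q\lambda\rho^{1/8}\eta^{d/8}$. Summing over $\eta=2^{-j}$, $j\ge3$, with Minkowski's inequality gives
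$$\big(\mathbb E\|\partial(\Gamma^{(n+1)}-F_{v,\ell})\|^q\big)^{1/q}\le C(\lambda\rho^{1/8})^{1/q}\,M_n\,\|\partial F_{v,\ell}\| .$$
Choose $\rho$ so small that $C(\lambda\rho^{1/8})^{1/q}\le1/8$. Then $M_{n+1}\le1+M_n/8$, so $M_n\le2$ for all $n$.

Set $f=\partial F_{0,1}$ and $\Gamma=\Gamma(0,1,1)$. Fatou's lemma gives $\mathbb E\|f-\partial\Gamma\|\le\|f\|/4$, uniformly in $\epsilon$. Let $P_\epsilon$ be the orthogonal projection onto the closed span of the atoms of scale at least $\epsilon$. Since $P_\epsilon\partial\Gamma=0$, we get
$$\mathbb E\|P_\epsilon f\|\le\|f\|/4 .$$
Letting $\epsilon\to0$ shows that $\Pi$ is incomplete with positive probability, and hence almost surely. ∎

### A.8 Proof of Proposition 5.1

**(a)** Here $|\hat\psi|$ is radial, so the function $H$ in (A.2) does not depend on $\omega$. By analyticity, $\hat\psi$ vanishes to finite order at $0$. Hence $H>0$ on $(0,\infty)$, and $rH'/H$ is bounded on $(0,1]$.

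Membership in $H^\alpha$ means that $\int_1^\infty r^dH'(r)\,dr<\infty$. If this holds, then $\Lambda(\alpha)<\infty$, because $H\ge H(1)$ on $[1,\infty)$. Conversely, if $\Lambda(\alpha)<\infty$, then $H(\infty)<\infty$ by Lemma 2.1, and
$$\int_1^\infty r^dH'\,dr\le H(\infty)\int_1^\infty r^d\,\frac{H'}{H}\,dr<\infty .$$
In that case (A.2) gives $c_\alpha(\xi)\asymp|\xi|^{-2\alpha}$ for $|\xi|\ge1$.

**(b)** Let $\omega_0\neq0$ be the central frequency and put $z=2\pi\omega_0\cdot\xi$. Then $\hat\psi(\xi)\propto e^{-2\pi^2|\xi|^2}(\cosh z-1)$, and
$$z^2/2\le\cosh z-1\le z^2e^{|z|}/2 .$$
Integrating over $u\le(1+|\xi|)^{-1}$ gives $c_\alpha(\xi)\gtrsim z^4(1+|\xi|)^{-4-2\alpha}$. Thus
$$|\hat\psi|^2/c_\alpha\lesssim(1+|\xi|)^{4+2\alpha}e^{2|z|-4\pi^2|\xi|^2},$$
which is integrable.

**(c)** Direct integration gives $c_0/\bar c_0=1-e^{-4\pi^2|\xi|^2}$ almost everywhere. Expanding the logarithm in Lemma 2.1,
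$$\Lambda(0)=d\sum_{n\ge1}\frac1n\int e^{-4\pi^2n|\xi|^2}d\xi=d\,(4\pi)^{-d/2}\,\zeta(1+d/2).\qquad∎$$
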